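\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\def\Hcal{{\mathcal H}}
\def\Ncal{{\mathcal N}}
\def\Ecal{{\mathcal E}}
\def\Acal{{\mathcal A}}
\def\Sym{{\mathcal S}}
\def\R{{\mathbb R}}
\def\Sbb{{\mathbb S}}
\def\Id{{\mathrm{Id}}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\E}{\mathbb{E}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}

\title{On the Exact Gain of Averaged Kernels:\\ from Invariance Groups to Arbitrary Deformations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Averaging a kernel over transformations of the input is a common way to encode symmetry. Bietti, Venturi and Bruna showed that, on the sphere, averaging over a permutation group $G$ asymptotically improves the risk bound of kernel ridge regression as much as having $|G|$ times more samples. They obtained a weaker gain for sets of permutations that are not groups. We determine the exact gain for every finite weighted set of diffeomorphisms, which need not be isometries and may generate an infinite group. At every smoothness level, the minimax sample complexity is asymptotically multiplied by an explicit number $\nu$, a fractional moment of an operator on the orbits, and we find the leading constant of the minimax risk. For permutation groups $\nu=1/|G|$, while for other sets of permutations $\nu$ can be exponentially smaller than the known factor. For permutations, we also prove a bound with the same $\nu$ at every sample size, with a numerical leading constant and an explicit remainder, and without assuming uniform inputs.
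\end{abstract}

\section{Introduction}

Non-parametric regression in high dimension requires very many samples, and a standard remedy is to build known symmetries into the predictor. The transformations that matter in practice often do not form a group: a composition of small shifts is no longer small, and a resampled deformation of an image does not even preserve its norm. One can still average over them. Given a finite set $G$ of transformations of the sphere $\Sbb^{d-1}$ and weights $h$, let
\begin{equation}\label{eq:S}
S_Gf(x)=\sum_{\sigma\in G}h(\sigma)f(\sigma\cdot x).
\end{equation}
We ask how many samples are saved when the target and the kernel are smoothed by $S_G$.

The main theorem of Bietti, Venturi and Bruna~\cite[Theorem 5]{bvb} treats uniform weights on a group of permutations. Under capacity and source conditions with exponents $\alpha>1$ and $r$, it bounds the excess risk from $n$ samples by $C(\nu_n/n)^{2\alpha r/(2\alpha r+1)}$. Here $\nu_n\to1/|G|$, at a speed that involves unspecified constants depending on $d$ and $G$. For other weights on permutations, their Theorem~13 has the weaker factor $\nu_n^{1/\alpha}$, and so does not recover the result for groups. They leave open both a finer spectral analysis of that case and the extension to non-unitary transformations.

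In this paper, we give one formula that covers all these cases and is exact. Our contributions are the following.
\begin{itemize}[leftmargin=0.4cm]
\item For any finite weighted set of diffeomorphisms and any $r>0$, we find the asymptotic minimax risk with its constant. The sample complexity is multiplied by exactly $\nu$, defined in~\eqref{eq:nu} (Section~\ref{sec:stat}).
\item We show that $\nu$ improves the factor of~\cite[Theorem 13]{bvb}, sometimes exponentially in $d$. No set of volume-preserving maps gains more than a group of the same size, and among uniformly weighted sets of isometries only cosets gain as much (Section~\ref{sec:gain}).
\item For arbitrary weights on permutations, we prove a bound with factor $\nu$ for all $n$ in which every constant is explicit. It needs only the capacity condition on the kernel, and allows any input distribution, provided $2\alpha r>1$ (Section~\ref{sec:finite}).
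\end{itemize}

The first result rests on a Weyl law for the averaged kernel, which at high frequency acts separately on each orbit. The finite-sample result rests on a substitute for the addition formula, valid for all but a small fraction of the spherical harmonics of each degree.

\paragraph{Related work.}
The closest work after~\cite{bvb} is that of Tahmasebi and Jegelka~\cite{tj}, who treat compact Lie groups acting on manifolds, with bounds that match up to constants for large $n$. They handle non-isometric actions by passing to an invariant metric, which need not exist in our setting. Invariant kernels in growing dimension are studied in~\cite{mmm}, and averaging over random subsets of a group, for finite-dimensional projection estimators, in~\cite{twj}. For arbitrary designs, \cite{bcb} bound the information gain of an invariant kernel with a factor $1/|G|$, up to logarithms and unspecified constants, and \cite{jat} bound the maximal effective dimension of general kernels through approximation properties.

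Several of our ingredients are classical. Sharp constants over ellipsoids go back to Pinsker~\cite{pinsker}; see~\cite{efro} for random designs and~\cite{bl} for the lower bound through the van Trees inequality. The use of sup-norm bounds to handle rough targets follows~\cite{fs,zlll}. That the spectrum of an average of rotations on high-degree harmonics approaches its spectrum in the regular representation appears in~\cite{lps}. The operator $A_{x,\xi}$ below is a trajectory symbol, in the sense of the theory of elliptic operators with shifts~\cite{ss}.

\section{Preliminaries}\label{sec:prelim}

This section fixes the learning problem and the kernels that we compare.

\paragraph{Statistical learning setup.}
Let $d\ge3$, let $\tau$ be the uniform probability measure on $\Sbb^{d-1}$, and write $\|\cdot\|$ for the norm of $L^2(d\tau)$ and $|\cdot|$ for the Euclidean norm. We observe $n$ independent pairs $(x_i,y_i)$ from a distribution $\rho$ with $\E[y|x]=f^*(x)$. The excess risk of $f$ is $\Ecal(f)=\E_\rho[(f(x)-f^*(x))^2]$. Inputs have law $\tau$, except in Section~\ref{sec:finite}. Kernel ridge regression (KRR) in an RKHS $\Hcal$ returns the minimizer $\hat f_\lambda$ of $\frac1n\sum_i(f(x_i)-y_i)^2+\lambda\|f\|_\Hcal^2$.

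\paragraph{Harmonic analysis on the sphere.}
Let $V_{d,k}$ be the space of spherical harmonics of degree $k$, of dimension $N(d,k)$. By the addition formula, its reproducing kernel is $N(d,k)P_{d,k}(\langle x,x'\rangle)$, where the Legendre polynomial satisfies $|P_{d,k}|\le P_{d,k}(1)=1$ on $[-1,1]$. We fix a continuous positive semi-definite kernel $K(x,x')=\kappa(\langle x,x'\rangle)$. Its integral operator $T_K$ on $L^2(d\tau)$ acts on $V_{d,k}$ as a scalar $\mu_k\ge0$. The degrees of freedom of a kernel are
\[
\Ncal_K(\lambda)=\Tr\varphi(T_K/\lambda),\qquad\varphi(u)=\frac u{1+u}.
\]
For general inputs, $\Ncal_{K,\rho}(\lambda)$ is defined likewise, with $T_K$ replaced by the covariance operator $\E_\rho[K(x,\cdot)\otimes K(x,\cdot)]$ on the RKHS $\Hcal_K$.

\paragraph{Averaged kernels.}
Let $G$ be a finite set of smooth diffeomorphisms of $\Sbb^{d-1}$, for instance maps $x\mapsto Bx/|Bx|$ with $B$ an invertible matrix. Let $h:G\to\R$ be any weights such that $S_G\neq0$. The averaged kernel is
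\[
K_G(x,x')=\sum_{\sigma,\sigma'\in G}h(\sigma)h(\sigma')K(\sigma\cdot x,\sigma'\cdot x').
\]
Its integral operator is $T_{K_G}=S_GT_KS_G^*$, and its RKHS is $S_G\Hcal_K$ with the quotient norm.

\paragraph{The case of permutations.}
Let $\Sym_d$ act by permuting coordinates, and let $\Acal$ be the algebra of operators $pf(x)=\sum_{\sigma\in\Sym_d}p(\sigma)f(\sigma\cdot x)$. It is isomorphic to the group algebra, preserves each $V_{d,k}$, and commutes with $T_K$. If $G\subset\Sym_d$, then
\begin{equation}\label{eq:Q}
T_{K_G}=QT_K,\qquad Q=S_GS_G^*=\sum_uu\,p_u,
\end{equation}
where $u\geq0$ ranges over the eigenvalues of $Q$ and the $p_u\in\Acal$ are its orthogonal spectral projections. For uniform weights on a group, $Q=S_G$ and $K_G$ is the invariant kernel of~\cite{bvb}. The stable kernel of~\cite{bvb} has operator $QT_K$, with $Q$ a weighted average that must be positive semi-definite for their source condition to make sense. It is recovered by taking $S_G=Q^{1/2}\in\Acal$, which is why we allow signed weights.

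\section{Sample Complexity of Averaged Kernels}\label{sec:stat}

In this section, we define the factor $\nu$ and show that it governs both the degrees of freedom and the minimax risk. We use the following assumptions, with positive constants.
\begin{itemize}[leftmargin=1cm]
\item[(A1)] \emph{capacity}: $\Ncal_K(\lambda)\le C_K\lambda^{-1/\alpha}$ for all $\lambda>0$, where $\alpha>1$.
\item[(A2)] \emph{source}: $f^*=T_{K_G}^rg$ with $\|g\|\le C_*$, where $r>0$.
\item[(A3)] \emph{noise}: $\mathrm{Var}(y|x)\le\sigma_\rho^2$.
\item[(A4)] \emph{regular decay}: the $j$-th largest eigenvalue of $T_K$ is asymptotic to $(c_K/j)^\alpha$. Unless $G\subset\Sym_d$, we also require $\mu_k\sim c\,k^{-\alpha(d-1)}$.
\end{itemize}
For a permutation group, (A2) says that $f^*$ is invariant and satisfies the source condition for $K$. For other weights on permutations it is the stability assumption of~\cite{bvb}. Assumption (A4) holds for Sobolev kernels, and is only used to obtain limits. We write
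\[
\beta=2\alpha r,\qquad s=\alpha(d-1)/2.
\]

\paragraph{The gain factor.}
Let $\Gamma$ be the countable group generated by $G$, and let $J_\gamma(x)=|\det D\gamma(x)|$. A diffeomorphism has derivative $\Id$ at every density point of its fixed set. Hence, for almost every $x$, all $\gamma\in\Gamma$ that fix $x$ satisfy $D\gamma(x)=\Id$. For such $x$, a tangent frequency $\xi\ne0$ at $x$ is transported unambiguously to each point $y=\gamma\cdot x$ of the orbit by $\xi_y=D\gamma(x)^{-\top}\xi$. On $\ell^2(\Gamma\cdot x)$, define
\[
(Hv)(y)=\sum_{\sigma\in G}h(\sigma)J_\sigma(y)^{-1/2}v(\sigma\cdot y),\qquad A_{x,\xi}=H\diag\big(|\xi_y|^{-2s}\big)H^*.
\]
The operator $H$ is bounded, but $A_{x,\xi}$ may not be. It is understood as the self-adjoint operator of the closed, densely defined form $v\mapsto\sum_y|\xi_y|^{-2s}|(H^*v)(y)|^2$ on its maximal domain. We set
\begin{equation}\label{eq:nu}
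\nu=\E_{x,\xi}\big\langle\delta_x,A_{x,\xi}^{1/\alpha}\delta_x\big\rangle,
\end{equation}
where $x\sim\tau$ and $\xi$ is a uniform unit tangent vector at $x$. For permutations, almost every orbit is a copy of $\Gamma$, and $A_{x,\xi}$ is $Q$ in the regular representation. Thus
\begin{equation}\label{eq:nuperm}
\nu=\sum_up_u(\Id)\,u^{1/\alpha},
\end{equation}
which equals $1/|G|$ for uniform weights on a group.

\paragraph{Degrees of freedom.}
In general $S_G$ and $T_K$ do not commute, and spherical harmonics do not diagonalize $T_{K_G}$. Its eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ nevertheless have simple asymptotics.

\begin{proposition}[Weyl law for averaged kernels]\label{prop:weyl}
Assume (A4). Then $0<\nu<\infty$, and
\[
\lim_{\lambda\to0}\frac{\Ncal_{K_G}(\lambda)}{\Ncal_K(\lambda)}=\nu,\qquad\lambda_j\sim\Big(\frac{\nu c_K}j\Big)^\alpha\quad\text{as }j\to\infty.
\]
\end{proposition}

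\paragraph{Generalization bound.}
Let $\mathcal R_n(G,h)=\inf_{\hat f}\sup_\rho\E[\Ecal(\hat f)]$, where the infimum is over all estimators and the supremum is over all $\rho$ with uniform inputs that satisfy (A2) and (A3).

\begin{theorem}[Exact gain of averaging]\label{thm:main}
Assume (A1--4), and let $n\to\infty$.
\begin{enumerate}[label=(\alph*),leftmargin=0.8cm]
\item For every $r>0$,
\begin{equation}\label{eq:main}
\mathcal R_n(G,h)\sim\big((\beta+1)C_*^2\big)^{\frac1{\beta+1}}\left(\frac\beta{\beta+2}\cdot\frac{\nu\,c_K\sigma_\rho^2}n\right)^{\frac\beta{\beta+1}}.
\end{equation}
\item If $r\le1$, KRR with kernel $K_G$ and $\lambda=(\nu C_K\sigma_\rho^2/(C_*^2n))^{\alpha/(\beta+1)}$ satisfies, uniformly over these $\rho$,
\[
\E[\Ecal(\hat f_\lambda)]\le(2+o(1))\,C_*^{\frac2{\beta+1}}\left(\frac{\nu\,C_K\sigma_\rho^2}n\right)^{\frac\beta{\beta+1}}.
\]
\end{enumerate}
\end{theorem}

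The problem without averaging is the case $S_G=\Id$, for which $\nu=1$. Let $n_G(\varepsilon)$ be the smallest $n$ with $\mathcal R_n(G,h)\le\varepsilon$, and let $n_\Id(\varepsilon)$ be the same quantity without averaging. Then~\eqref{eq:main} gives
\[
\lim_{\varepsilon\to0}\frac{n_G(\varepsilon)}{n_\Id(\varepsilon)}=\nu.
\]
The gain $1/\nu$ compares the smoothed and unsmoothed classes of equal radius. It depends on the kernel only through $\alpha$, and not on $r$ or on the noise level.

\paragraph{Comparison to~\cite{bvb,tj}.}
For finite groups of isometries, Proposition~\ref{prop:weyl} reduces to the counts of~\cite{bvb,tj}. In that case, Theorem~\ref{thm:main} adds Pinsker's constant, so that $|G|$ is a ratio of sample complexities and not only of bounds. It also drops two conditions of~\cite{bvb}: boundedness of $f^*$, and $r>(\alpha-1)/2\alpha$. For other weights on permutations, it replaces the factor of~\cite{bvb} by the exact one. Sets of deformations that lie in no compact group are covered by neither work.

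\section{Computing the Gain}\label{sec:gain}

We now relate $\nu$ to the size and structure of $G$. Let $\nu_0=\sum_\sigma h(\sigma)^2$. For permutations, $\nu_0$ is the weight of the identity in $Q$, and the factor in~\cite[Theorem 13]{bvb} decreases to $\nu_0^{1/\alpha}$ as $n\to\infty$. Let $E(G)$ be the number of solutions of $\sigma_1\sigma_2^{-1}=\sigma_3\sigma_4^{-1}$ in $G^4$.

\begin{proposition}[Bounds on the gain]\label{prop:bounds}
Assume that $h>0$ and $\sum_\sigma h(\sigma)=1$.
\begin{enumerate}[label=(\roman*),leftmargin=0.9cm]
\item If the elements of $G$ preserve $\tau$, then $\nu\ge\nu_0\ge1/|G|$.
\item If they are isometries and $|G|\ge2$, then $\nu<\nu_0^{1/\alpha}$.
\item If they are isometries and $h$ is uniform, then $\nu\ge|G|^{-1}\big(|G|^3/E(G)\big)^{1-1/\alpha}$. Moreover, $\nu=1/|G|$ if and only if $G$ is a coset of a finite group.
\end{enumerate}
\end{proposition}

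For free generators $E(G)\le2|G|^2$, so the order $|G|^{-1/\alpha}$ cannot be improved in general. The first three examples, which follow from~\eqref{eq:nuperm}, show that structured sets do much better.

\begin{example}[Near invariance]
Let $G$ be a permutation group, and let $h$ be $1-\eta$ times the uniform weights plus a mass $\eta$ at the identity. Then $Q$ equals $1$ on invariant functions and $\eta^2$ on their complement, so
\[
\nu=\frac1{|G|}+\Big(1-\frac1{|G|}\Big)\eta^{2/\alpha}.
\]
The full gain is recovered as $\eta\to0$, whereas $\nu_0^{1/\alpha}\ge|G|^{-1/\alpha}$.
\end{example}

\begin{example}[Small translations]
Let $h$ be uniform on the cyclic shifts by $0,\dots,L-1$ positions, where $L\le d$. Then
\[
\nu=\frac1d\sum_{-d/2<j\le d/2}\left|\frac{\sin(\pi jL/d)}{L\sin(\pi j/d)}\right|^{2/\alpha},
\]
the term $j=0$ being $1$. Each ratio is at most $\min\{1,d/(2L|j|)\}$ in absolute value. For $\alpha<2$, comparison with an integral gives $1/L\le\nu\le3/((2-\alpha)L)$, whereas $\nu_0^{1/\alpha}=L^{-1/\alpha}$.
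\end{example}

\begin{example}[Local shuffles]
For even $d$, swap each of the pairs $(1,2),(3,4),\dots$ independently with probability $\eta\in(0,1/2]$. Then
\[
\nu=\Big(\frac{1+(1-2\eta)^{2/\alpha}}2\Big)^{d/2},\qquad\nu_0^{1/\alpha}=\Big(\frac{1+(1-2\eta)^2}2\Big)^{d/2\alpha}.
\]
The ratio is exponentially small in $d$ for every fixed $\eta$ and $\alpha$. For $\alpha=2$ and $\eta=0.4$, the two values are $0.6^{d/2}$ and $(0.721\ldots)^{d/2}$.
\end{example}

\begin{example}[Non-isometric groups]
Let $h$ be uniform on a finite group of diffeomorphisms. Then $A_{x,\xi}$ has rank one, with range spanned by $(J_\sigma(x)^{1/2})_{\sigma\in G}$, and
\[
\nu=\frac1{|G|}\E_{x,\xi}\Bigg[\Big(\frac1{|G|}\sum_\sigma\frac{|\xi_{\sigma\cdot x}|^{-2s}}{J_\sigma(x)}\Big)^{\frac1\alpha}\Big(\frac1{|G|}\sum_\sigma J_\sigma(x)\Big)^{\frac1\alpha-1}\Bigg].
\]
The expectation is the correction to $1/|G|$ due to the distortion of lengths and volumes.
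\end{example}

\section{Beyond Asymptotics: Finite Samples for Permutations}\label{sec:finite}

In this section $G\subset\Sym_d$, the weights are arbitrary, and we do not assume (A4). Since $|G|\le d!$, an unspecified constant depending on $d$ can hide the whole gain. We therefore keep all constants explicit. By a projection we always mean an orthogonal one.

\paragraph{Counting harmonics.}
The first step bounds the multiplicity of each eigenvalue of $Q$ at each degree, whereas~\cite{bvb} only control the sum of these eigenvalues.

\begin{lemma}[Multiplicities]\label{lem:count}
Let $m=d(d-1)/2$. For every projection $p\in\Acal$ and every $k\ge1$,
\[
\dim pV_{d,k}\le p(\Id)\,N(d,k+m)\le e^{d^3/2k}\,p(\Id)\,N(d,k).
\]
\end{lemma}

In particular, the factor $\nu_d(\ell)$ in~\cite[Theorem 5]{bvb} is at most $e^{d^3/2\ell}/|G|$ for every permutation group.

\paragraph{A substitute for the addition formula.}
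Counting is not enough when the inputs are not uniform. At the point $(1,\dots,1)/\sqrt d$, the reproducing kernel of the invariant harmonics equals $N(d,k)$, with no factor $1/|G|$. Using this worst value everywhere would only give a gain of $|G|^{1-1/\alpha}$. We show that few harmonics are responsible for the large values.

\begin{proposition}[Filtration of spherical harmonics]\label{prop:filt}
Let $k\ge k_0:=(3d)^{14}$. There are $\Sym_d$-stable subspaces $\{0\}=Z_0\subset Z_1\subset\dots\subset Z_{d-1}=V_{d,k}$ such that, for every projection $p\in\Acal$ and $1\le j\le d-1$,
\begin{align}
\dim p(V_{d,k}\ominus Z_{j-1})&\le1.01\,(k_0/k)^{j-1}\,p(\Id)N(d,k),\label{eq:dim}\\
\|f\|_\infty^2&\le g_j\,p(\Id)N(d,k)\,\|f\|^2\quad\text{for all }f\in pZ_j,\label{eq:sup}
\end{align}
where $g_j=2(j+1)!+\frac12$ and $\ominus$ denotes the orthogonal complement.
\end{proposition}

\begin{lemma}[Degrees of freedom]\label{lem:dof}
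Assume (A1), and let $\ell_\alpha=\lceil(3d)^{14}(5\cdot4^\alpha d)^{1/(\alpha-1)}\rceil$. For every input distribution and every $\lambda>0$,
\[
\Ncal_{K_G,\rho}(\lambda)\le2\ell_\alpha^{d-1}+5\,\nu\,C_K\lambda^{-1/\alpha}.
\]
\end{lemma}

\paragraph{Generalization bound.}
Assumptions (A1) and (A2) still refer to $\tau$, so they do not constrain the law of the inputs. When $\beta>1$, the operator $T_{K_G}^{2r}$ has a continuous kernel $\tilde K$, and we identify $f^*$ with its continuous version. Let $R^2=\max_x\tilde K(x,x)$. If $r=1/2$, then $\tilde K=K_G$ and we set $\tilde C=C_K$. Otherwise we set $\tilde C=2\beta C_K/(\beta-1)$.

\begin{theorem}[Generalization at every sample size]\label{thm:finite}
Let $G\subset\Sym_d$ and assume (A1--3) with $\beta>1$. For every input distribution and every $n\ge1$, KRR with kernel $\tilde K$ and $\lambda=\max\{(\nu\tilde C\sigma_\rho^2/(C_*^2n))^{\beta/(\beta+1)},R^2/n\}$ satisfies
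\[
\E[\Ecal(\hat f_\lambda)]\le14\,C_*^{\frac2{\beta+1}}\left(\frac{\nu\,\tilde C\sigma_\rho^2}n\right)^{\frac\beta{\beta+1}}+\frac{4\big(C_*^2R^2+\sigma_\rho^2\,\ell_\beta^{d-1}\big)}n.
\]
\end{theorem}

By Theorem~\ref{thm:main}, the dependence of the first term on $\nu$ and $n$ is optimal. For a group, with $\beta$ fixed and the other parameters of order one, the second term is negligible beyond a sample size $d^{O(d)}$. This exponent has the right order for $G=\Sym_d$: estimating a constant target already costs order $1/n$, so a bound of order $(d!\,n)^{-\beta/(\beta+1)}$ requires $n\gtrsim(d!)^\beta$.

\section{Discussion and Conclusion}

The factor $|G|$ for invariant kernels is a special case of a spectral quantity that is defined for any finite set of deformations and gives the exact gain in sample complexity. Its value depends on the algebraic relations between the deformations as well as on their number.

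Some limitations remain. A finite set of transformations does not change the exponent of the rate, so the curse of dimensionality persists. Theorem~\ref{thm:main} is asymptotic, and we have no finite-sample version beyond permutations. In Theorem~\ref{thm:finite}, the threshold $\ell_\beta$ is not optimized, does not adapt to small groups, and deteriorates as $\beta\to1$. Finally, we have not evaluated $\nu$ for uniform weights on the deformation set $\Phi_2$ of~\cite{bvb}, which is now a question about a single element of the group algebra of $\Sym_d$.

\begin{thebibliography}{99}\small
\bibitem{bl} E.~Belitser and B.~Levit. On minimax filtering over ellipsoids. \emph{Math. Methods Statist.}, 4, 1995.
\bibitem{bvb} A.~Bietti, L.~Venturi, and J.~Bruna. On the sample complexity of learning under invariance and geometric stability. \emph{NeurIPS}, 2021. arXiv:2106.07148.
\bibitem{bgt} N.~Bingham, C.~Goldie, and J.~Teugels. \emph{Regular Variation}. Cambridge University Press, 1987.
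\bibitem{bcb} T.~Brown, A.~Cioba, and I.~Bogunovic. Sample-efficient Bayesian optimisation using known invariances. \emph{NeurIPS}, 2024.
\bibitem{chev} C.~Chevalley. Invariants of finite groups generated by reflections. \emph{Amer. J. Math.}, 77, 1955.
\bibitem{efro} S.~Efromovich. On nonparametric regression for iid observations in a general setting. \emph{Ann. Statist.}, 24, 1996.
\bibitem{fs} S.~Fischer and I.~Steinwart. Sobolev norm learning rates for regularized least-squares algorithms. \emph{JMLR}, 21, 2020.
\bibitem{gl} R.~Gill and B.~Levit. Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli}, 1, 1995.
\bibitem{hansen} F.~Hansen. An operator inequality. \emph{Math. Ann.}, 246, 1980.
\bibitem{jat} D.~Janz, A.~Akhavan, and A.~B.~Tsybakov. Maximum effective dimension and information gain. arXiv:2608.24450, 2026.
\bibitem{kellogg} O.~D.~Kellogg. On bounded polynomials in several variables. \emph{Math. Z.}, 27, 1928.
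\bibitem{lps} A.~Lubotzky, R.~Phillips, and P.~Sarnak. Hecke operators and distributing points on the sphere I. \emph{Comm. Pure Appl. Math.}, 39, 1986.
\bibitem{mmm} S.~Mei, T.~Misiakiewicz, and A.~Montanari. Learning with invariances in random features and kernel models. \emph{COLT}, 2021.
\bibitem{minsker} S.~Minsker. On some extensions of Bernstein's inequality for self-adjoint operators. \emph{Statist. Probab. Lett.}, 127, 2017.
\bibitem{mr} J.~Mourtada and L.~Rosasco. An elementary analysis of ridge regression with random design. \emph{C. R. Math.}, 360, 2022.
\bibitem{nem} P.~Nevai, T.~Erd\'elyi, and A.~Magnus. Generalized Jacobi weights, Christoffel functions, and Jacobi polynomials. \emph{SIAM J. Math. Anal.}, 25, 1994.
\bibitem{pinsker} M.~S.~Pinsker. Optimal filtering of square-integrable signals in Gaussian noise. \emph{Probl. Inf. Transm.}, 16, 1980.
\bibitem{rot} S.~Yu.~Rotfel'd. The singular numbers of the sum of completely continuous operators. \emph{Topics in Mathematical Physics}, 3, 1969.
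\bibitem{ss} A.~Savin and B.~Sternin. Elliptic theory for operators associated with diffeomorphisms of smooth manifolds. In \emph{Pseudo-Differential Operators, Generalized Functions and Asymptotics}. Birkh\"auser, 2013.
\bibitem{simon} B.~Simon. A canonical decomposition for quadratic forms with applications to monotone convergence theorems. \emph{J. Funct. Anal.}, 28, 1978.
\bibitem{tj} B.~Tahmasebi and S.~Jegelka. The exact sample complexity gain from invariances for kernel regression. \emph{NeurIPS}, 2023.
\bibitem{twj} B.~Tahmasebi, M.~Weber, and S.~Jegelka. Data augmentation: a Fourier analysis perspective. arXiv:2606.24418, 2026.
\bibitem{zlll} H.~Zhang, Y.~Li, W.~Lu, and Q.~Lin. On the optimality of misspecified kernel ridge regression. \emph{ICML}, 2023.
\bibitem{zw} M.~Zworski. \emph{Semiclassical Analysis}. American Mathematical Society, 2012.
\end{thebibliography}

\newpage
\appendix

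Appendix~\ref{app:back} states the published results that we use. Appendices~\ref{app:stat}, \ref{app:gain} and~\ref{app:finite} prove the results of Sections~\ref{sec:stat}, \ref{sec:gain} and~\ref{sec:finite}.

\section{Background on Operators, Estimation and Polynomials}\label{app:back}

\begin{enumerate}[label=(F\arabic*),leftmargin=1.1cm]
\item The function $\varphi$ is operator monotone. For positive trace-class operators, $\Tr\varphi(A+B)\le\Tr\varphi(A)+\Tr\varphi(B)$~\cite{rot}, and $\Tr\varphi(B)\le\min\{\operatorname{rank}B,\Tr B\}$. If $W\succeq0$ is bounded and $H$ is a contraction, then $\varphi(HWH^*)\succeq H\varphi(W)H^*$~\cite{hansen}.

\item If non-negative closed forms increase to a densely defined form, then the associated operators converge in the strong resolvent sense~\cite{simon}.

\item Let $\alpha>1$, $b>0$ and $\lambda_j\downarrow0$. Then $\lambda_j\sim(b/j)^\alpha$ if and only if $\sum_j\varphi(\lambda_j/\lambda)\sim\frac{\pi/\alpha}{\sin(\pi/\alpha)}\,b\,\lambda^{-1/\alpha}$ as $\lambda\to0$. This is Karamata's theorem for Stieltjes transforms~\cite[Theorem 1.7.4]{bgt}.

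\item Let $\Psi$ be the algebra of semiclassical pseudodifferential operators of order $-\infty$ on the sphere, with parameter $\hbar\to0$~\cite[Chapter 14]{zw}. It is stable under multiplication by smooth functions, and principal symbols multiply. Let $U_\gamma f=J_\gamma^{1/2}f\circ\gamma$. If $B\in\Psi$ has principal symbol $b$, then $U_\gamma BU_\gamma^{-1}\in\Psi$ has principal symbol $b(\gamma\cdot x,D\gamma(x)^{-\top}\xi)$. If $\psi\in C_c^\infty(0,\infty)$ and $\Delta\succeq0$ is the Laplacian, then $\psi(\hbar\sqrt\Delta)\in\Psi$ has principal symbol $\psi(|\xi|)$. Finally, if $B(x,x')$ is the kernel of $B$ for the surface measure, then $(2\pi\hbar)^{d-1}B(x,x')$ is uniformly bounded. It tends to $\int b(x,\xi)d\xi$ if $x=x'$, and to $0$ otherwise.

\item In a regular scalar model with Fisher information $I$, under a smooth compactly supported prior density with Fisher information $I_0$, the quadratic Bayes risk is at least $1/(I+I_0)$~\cite{gl}.

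\item Let $X_i$ be i.i.d.\ centered self-adjoint Hilbert--Schmidt operators with $\|X_i\|_{\rm op}\le b$ and $\E X_i^2\preceq bV$, where $0\preceq V\preceq I$. For $\eta\in(0,1]$, the event $\|\frac1n\sum_iX_i\|_{\rm op}>\eta$ has probability at most $C(1+\Tr V)e^{-n\eta^2/(Cb)}$, with $C$ absolute~\cite{minsker}.

\item If $K(x,x)\le R^2$, $f^*\in\Hcal_K$ and (A3) holds, then for any input distribution, KRR satisfies~\cite[Theorem 1]{mr}
\[
\E[\Ecal(\hat f_\lambda)]\le\Big(1+\frac{R^2}{\lambda n}\Big)^2\lambda\|f^*\|_{\Hcal_K}^2+\Big(1+\frac{R^2}{\lambda n}\Big)\frac{\sigma_\rho^2\,\Ncal_{K,\rho}(\lambda)}n.
\]

\item As a graded $\Sym_d$-module, $\R[x_1,\dots,x_d]$ is the tensor product of the symmetric polynomials with a copy of the regular representation, graded in degrees $0,\dots,d(d-1)/2$~\cite{chev}.

\item A homogeneous polynomial $f$ of degree $k$ satisfies $|\nabla f|\le k\|f\|_\infty$ on the unit ball, where $\|f\|_\infty$ is its maximum modulus on the sphere~\cite{kellogg}.

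\item For $a\ge-1/2$, the orthonormal polynomials $q_k$ for the weight $(1-t^2)^a$ on $[-1,1]$ satisfy $(1-t^2)^{a+1/2}q_k(t)^2\le\frac{2e}\pi(2+\sqrt2|a|)$~\cite[Theorem 1]{nem}.
\end{enumerate}

We also use the formulas
\begin{equation}\label{eq:N}
N(d,k)=\binom{k+d-2}{d-2}+\binom{k+d-3}{d-2}=\frac{2k+d-2}{(d-2)!}\prod_{i=1}^{d-3}(k+i).
\end{equation}
For $a=(d-3)/2$, the squared weighted norm of $P_{d,k}$ is $N(d,k)^{-1}\int_{-1}^1(1-t^2)^adt\le2/N(d,k)$. Hence (F10) gives $(1-t^2)^{(d-2)/2}P_{d,k}(t)^2\le3d/N(d,k)$. Since $N(d,k)\ge2k^{d-2}/(d-2)!$ and $\frac32d\,(d-2)!\le(2d)^{d-2}$, we obtain
\begin{equation}\label{eq:P}
|P_{d,k}(t)|\le\Big(\frac{2d}{k\sqrt{1-t^2}}\Big)^{(d-2)/2}.
\end{equation}

\section{Proofs for Section~\ref{sec:stat} (Sample Complexity of Averaged Kernels)}\label{app:stat}

In this appendix, constants may depend on $d$, $K$, $G$, $h$ and the parameters of (A1--4).

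\subsection{Proof of Proposition~\ref{prop:weyl} (Weyl law)}

\begin{proof}
We have $(H^*\delta_x)(y)=\sum_{\sigma:\sigma\cdot x=y}h(\sigma)J_\sigma(x)^{-1/2}$. The form of $A_{x,\xi}$ at $\delta_x$ is therefore bounded uniformly over $|\xi|=1$, and Jensen's inequality gives $\nu<\infty$. If $\nu=0$, then $H^*\delta_x=0$ for almost every $x$. Maps that agree at such an $x$ have the same Jacobian there, so this forces $S_G=0$. Thus $\nu>0$. By (F3), it now suffices to prove either one of the two asymptotic formulas.

Suppose first that $G\subset\Sym_d$. By Lemma~\ref{lem:count}, $\limsup_k\dim p_uV_{d,k}/N(d,k)\le p_u(\Id)$. Both the ratios and the numbers $p_u(\Id)$ sum to one over $u$, so each ratio converges to $p_u(\Id)$. As $t\to0$, the number of eigenvalues of $QT_K$ above $t$ is thus
\[
\sum_{u>0}\ \sum_{k:u\mu_k>t}\dim p_uV_{d,k}\sim\sum_{u>0}p_u(\Id)\,c_K(u/t)^{1/\alpha}=\nu c_Kt^{-1/\alpha},
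\]
as required. We turn to general $G$, with $\mu_k\sim ck^{-2s}$.

\paragraph{Step 1: truncation.}
By (F1), changing finitely many $\mu_k$ changes the degrees of freedom by $O(1)$. Changing all of them by factors in $[1-\varepsilon,1+\varepsilon]$ changes the degrees of freedom by a factor in that interval. We may thus assume that $T_K=c\Delta^{-s}$, with value zero on constants. Put $\lambda=c\hbar^{2s}$, so that $T_K/\lambda=(\hbar\sqrt\Delta)^{-2s}$.

For $L=2,4,8,\dots$, choose a smooth $\psi_L$ supported in $[1/2L,2L]$, with $0\le\psi_L(t)\le t^{-2s}$ and $\psi_L(t)=t^{-2s}$ on $[1/L,L]$. These functions increase to $t^{-2s}$. Let
\[
T_L=S_G\,\psi_L(\hbar\sqrt\Delta)\,S_G^*,\qquad A_L=H\diag\big(\psi_L(|\xi_y|)\big)H^*.
\]
The difference $T_{K_G}/\lambda-T_L$ is a sum of two positive operators, coming from $\hbar\sqrt\Delta<1/L$ and from $\hbar\sqrt\Delta>L$. The first has rank $O(1+(\hbar L)^{1-d})$, and the second has trace $O(\hbar^{1-d}L^{d-1-2s})$. By (F1) and $2s>d-1$,
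\begin{equation}\label{eq:trunc}
\lim_{L\to\infty}\limsup_{\hbar\to0}\ \hbar^{d-1}\big|\Ncal_{K_G}(\lambda)-\Tr\varphi(T_L)\big|=0.
\end{equation}

\paragraph{Step 2: moments.}
The operators $U_\gamma$ are unitary, $U_\gamma U_{\gamma'}=U_{\gamma'\gamma}$, and $S_G=\sum_\sigma h(\sigma)J_\sigma^{-1/2}U_\sigma$. Fix an integer $i\ge1$. Moving all the $U_\gamma$ to the right with (F4) gives a finite sum $T_L^i=\sum_\gamma B_\gamma U_\gamma$, where $B_\gamma\in\Psi$ has a principal symbol $b_\gamma$.

On $\ell^2(\Gamma\cdot x)$, replace $U_\gamma$ by the shift $v\mapsto v(\gamma\cdot{})$, and an operator with symbol $b$ by multiplication by $b(y,\xi_y)$. The same commutation rules hold, since $\xi_{\gamma\cdot y}=D\gamma(y)^{-\top}\xi_y$. Under this replacement $S_G$ becomes $H$ and $T_L$ becomes $A_L$. The same expansion therefore gives
\[
\langle\delta_x,A_L^i\delta_x\rangle=\sum_{\gamma:\gamma\cdot x=x}b_\gamma(x,\xi).
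\]
On the other hand, $\Tr(B_\gamma U_\gamma)=\int J_\gamma(x)^{1/2}B_\gamma(\gamma\cdot x,x)\,dx$, and $J_\gamma=1$ almost everywhere on the fixed set of $\gamma$. By (F4) and dominated convergence,
\[
(2\pi\hbar)^{d-1}\Tr T_L^i\longrightarrow\iint\langle\delta_x,A_L^i\delta_x\rangle\,d\xi\,dx<\infty.
\]
For fixed $L$, all the operators $T_L$ and $A_L$ have spectra in one bounded interval. For each $\varepsilon>0$ there is a polynomial $q$ with $|\varphi(u)-uq(u)|\le\varepsilon u$ on that interval. The case $i=1$ controls the resulting error, so
\begin{equation}\label{eq:phiL}
(2\pi\hbar)^{d-1}\Tr\varphi(T_L)\longrightarrow\iint\langle\delta_x,\varphi(A_L)\delta_x\rangle\,d\xi\,dx.
\end{equation}

\paragraph{Step 3: removing the truncation.}
By (F1) and (F2), the integrand in~\eqref{eq:phiL} increases to $\langle\delta_x,\varphi(A_{x,\xi})\delta_x\rangle$ as $L\to\infty$. By~\eqref{eq:trunc} and monotone convergence, $(2\pi\hbar)^{d-1}\Ncal_{K_G}(\lambda)$ tends to the integral of this function. Now $A_{x,t\xi}=t^{-2s}A_{x,\xi}$, and for $u\ge0$,
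\[
\int_0^\infty\varphi(ut^{-2s})t^{d-2}dt=u^{1/\alpha}\int_0^\infty\varphi(t^{-2s})t^{d-2}dt.
\]
Polar coordinates and the spectral theorem then give
\begin{equation}\label{eq:polar}
\iint\langle\delta_x,\varphi(A_{x,\xi})\delta_x\rangle\,d\xi\,dx=\nu\iint\varphi(|\xi|^{-2s})\,d\xi\,dx.
\end{equation}
The last integral is the limit of $(2\pi\hbar)^{d-1}\Ncal_K(\lambda)$, by the case $S_G=\Id$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main} (exact gain)}

\begin{proof}
Let $(e_j)$ be orthonormal eigenfunctions of $T_{K_G}$ for the eigenvalues $\lambda_j>0$. Assumption (A2) says that $f^*=\sum_j\theta_je_j$ with $\sum_j\theta_j^2\lambda_j^{-2r}\le C_*^2$. Let
\[
M=\left\lfloor\Big(\frac{(\beta+1)(\beta+2)}\beta\cdot\frac{nC_*^2(\nu c_K)^\beta}{\sigma_\rho^2}\Big)^{\frac1{\beta+1}}\right\rfloor,\qquad v_n=\frac{\sigma_\rho^2M}n.
\]
The right-hand side of~\eqref{eq:main} is asymptotic to $\frac\beta{\beta+2}v_n$. By Proposition~\ref{prop:weyl},
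\begin{equation}\label{eq:balance}
C_*^2\lambda_M^{2r}\sim\frac{\beta\,v_n}{(\beta+1)(\beta+2)}=v_n\int_0^1(t^{\beta/2}-t^\beta)\,dt.
\end{equation}

\paragraph{Step 1: a pointwise bound.}
Let $K'=K$ if $G\subset\Sym_d$. Otherwise let $K'$ be the kernel with eigenvalues $(1+k)^{-2s}$, whose RKHS is the Sobolev space of order $s$. Diffeomorphisms act boundedly on that space, so in both cases $S_G:\Hcal_K\to\Hcal_{K'}$ is bounded. Hence $\|f\|_{\Hcal_{K'}}\le C\|f\|_{\Hcal_{K_G}}$. The addition formula and Cauchy--Schwarz give $f(x)^2\le\Ncal_{K'}(\lambda)(\|f\|^2+\lambda\|f\|_{\Hcal_{K'}}^2)$. Therefore
\begin{equation}\label{eq:lev}
\sum_j\frac{\lambda_j}{\lambda_j+\lambda}e_j(x)^2=\sup_{f\ne0}\frac{f(x)^2}{\|f\|^2+\lambda\|f\|_{\Hcal_{K_G}}^2}\le C\lambda^{-1/\alpha}.
\end{equation}
Taking $\lambda=\lambda_l$ shows that $\sum_{j\le l}e_j(x)^2\le Cl$ for all $x$ and $l$.

\paragraph{Step 2: upper bound in (a).}
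Use the first $n_1=\lceil\sqrt n\rceil$ samples to form $\tilde f=\sum_{j\le l}\big(\frac1{n_1}\sum_{i\le n_1}y_ie_j(x_i)\big)e_j$, with $l=\lceil n^{1/4}\rceil$. By Step 1,
\[
\E\|\tilde f-f^*\|^2\le C_*^2\lambda_l^{2r}+Cl\,\E[y^2]/n_1\longrightarrow0
\]
uniformly in $\rho$. With the remaining samples, define
\[
\hat\theta_j=\langle\tilde f,e_j\rangle+\frac1{n-n_1}\sum_{i>n_1}\big(y_i-\tilde f(x_i)\big)e_j(x_i),\qquad\hat f=\sum_{j\le M}w_j\hat\theta_je_j,
\]
with Pinsker's weights $w_j=1-(\lambda_M/\lambda_j)^r$. Given $\tilde f$, each $\hat\theta_j$ is unbiased, with variance at most $(\sigma_\rho^2+\int(\tilde f-f^*)^2e_j^2d\tau)/(n-n_1)$. Using Step 1 again,
\[
\E\|\hat f-f^*\|^2\le C_*^2\lambda_M^{2r}+\frac{\sigma_\rho^2\sum_{j\le M}w_j^2+CM\,\E\|\tilde f-f^*\|^2}{n-n_1}.
\]
We have $\sum_{j\le M}w_j^2\sim M\int_0^1(1-t^{\beta/2})^2dt=\frac{\beta^2M}{(\beta+1)(\beta+2)}$. With~\eqref{eq:balance}, the risk is at most $(\frac\beta{\beta+2}+o(1))v_n$.

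\paragraph{Step 3: lower bound in (a).}
Take Gaussian noise of variance $\sigma_\rho^2$ and fix $\varepsilon\in(0,1)$. Let $\zeta_j$ be i.i.d.\ centered variables of variance one, with a smooth compactly supported density of Fisher information at most $1+\varepsilon$. Such a density is obtained by smoothly truncating the square root of a Gaussian density and rescaling. For $\varepsilon M\le j<M$, draw $\theta_j=t_j\zeta_j$ with
\[
t_j^2=(1-\varepsilon)\frac{\sigma_\rho^2}n\Big((M/j)^{\beta/2}-1\Big),
\]
and set the other coefficients to zero. By~\eqref{eq:balance}, $\sum_j\theta_j^2\lambda_j^{-2r}$ has mean at most $(1-\varepsilon+o(1))C_*^2$. Each of its terms is $O(1/M)$, so its variance is $O(1/M)$. Thus (A2) holds with probability tending to one.

Given any estimator, project it onto the box that supports the prior. This does not increase its loss, which is now at most $O(\sum_jt_j^2)=O(v_n)$ surely. Draws that violate (A2) therefore contribute $o(v_n)$ to its Bayes risk. The Fisher information for $\theta_j$ is $n/\sigma_\rho^2$. Applying (F5) to each coefficient, conditionally on the others, gives
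\[
\mathcal R_n(G,h)+o(v_n)\ge\sum_{\varepsilon M\le j<M}\frac1{n/\sigma_\rho^2+(1+\varepsilon)/t_j^2}\ge\frac{1-\varepsilon}{1+\varepsilon}\cdot\frac{\sigma_\rho^2}n\sum_{\varepsilon M\le j<M}\Big(1-(j/M)^{\beta/2}\Big).
\]
Divide by $v_n$, let $n\to\infty$, and then let $\varepsilon\to0$. The right-hand side tends to $\int_0^1(1-t^{\beta/2})dt=\frac\beta{\beta+2}$.

\paragraph{Step 4: proof of (b).}
Let $\Sigma$ and $\hat\Sigma$ be the true and empirical covariance operators on $\Hcal=\Hcal_{K_G}$, and let $\Sigma_\lambda=\Sigma+\lambda I$. The function $f_\lambda=T_{K_G}(T_{K_G}+\lambda I)^{-1}f^*$ satisfies $\|f_\lambda-f^*\|\le C_*\lambda^r$, since $r\le1$. We have
\[
\hat f_\lambda-f_\lambda=(\hat\Sigma+\lambda I)^{-1}z,\qquad z=\frac1n\sum_i\big(y_i-f_\lambda(x_i)\big)K_G(x_i,\cdot)-\lambda f_\lambda,
\]
and $z$ is centered. The left-hand side of~\eqref{eq:lev} equals $\|\Sigma_\lambda^{-1/2}K_G(x,\cdot)\|_\Hcal^2$. By Proposition~\ref{prop:weyl} and (A1),
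\[
\E\|\Sigma_\lambda^{-1/2}z\|_\Hcal^2\le\frac{\sigma_\rho^2\Ncal_{K_G}(\lambda)+C\lambda^{2r-1/\alpha}}n\le(1+o(1))\frac{\nu C_K\sigma_\rho^2}{n\lambda^{1/\alpha}}=(1+o(1))C_*^2\lambda^{2r}.
\]
Hence $\bar f=f_\lambda+\Sigma_\lambda^{-1}z$ satisfies $\E\|\bar f-f^*\|^2\le(2+o(1))C_*^2\lambda^{2r}$, which is the claimed bound.

It remains to compare $\hat f_\lambda$ with $\bar f$. Fix $\eta\in(0,1/2]$, and let $\Omega$ be the event $\|\Sigma_\lambda^{-1/2}(\hat\Sigma-\Sigma)\Sigma_\lambda^{-1/2}\|_{\rm op}\le\eta$. On $\Omega$ we have $\|\hat f_\lambda-\bar f\|\le2\eta\|\Sigma_\lambda^{-1/2}z\|_\Hcal$. We apply (F6) with $b=C\lambda^{-1/\alpha}$ and $V=\Sigma\Sigma_\lambda^{-1}$. Since $n/b$ is of order $n^{\beta/(\beta+1)}$, the probability of $\Omega^c$ decays faster than any power of $n$. The same is true conditionally on any single sample, whose contribution to the norm is at most $b/n\to0$. As $\|\hat f_\lambda\|^2\le C\|\hat f_\lambda\|_\Hcal^2\le\frac C{\lambda n}\sum_iy_i^2$, the contribution of $\Omega^c$ to the risk is negligible. Letting $\eta\to0$ after $n\to\infty$ completes the proof.
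\end{proof}

\section{Proofs for Section~\ref{sec:gain} (Computing the Gain)}\label{app:gain}

\subsection{Proof of Proposition~\ref{prop:bounds} (bounds on the gain)}

\begin{proof}
(i) Here $J_\sigma=1$, so $H$ is an average of unitary operators and hence a contraction. With $A_L$ as in Appendix~\ref{app:stat}, (F1) and $h>0$ give
\[
\langle\delta_x,\varphi(A_L)\delta_x\rangle\ge\sum_\sigma h(\sigma)^2\varphi\big(\psi_L(|\xi_{\sigma\cdot x}|)\big).
\]
The linear map $\xi\mapsto\xi_{\sigma\cdot x}$ preserves Lebesgue measure. Integrating, letting $L\to\infty$ and using~\eqref{eq:polar} gives $\nu\ge\nu_0$. Cauchy--Schwarz gives $\nu_0\ge1/|G|$.

(ii) For isometries, almost every orbit is a copy of $\Gamma$, and $A_{x,\xi}=HH^*=:A$ when $|\xi|=1$. Write $\tr B=\langle\delta_\Id,B\delta_\Id\rangle$, so that $\nu=\tr A^{1/\alpha}$ and $\nu_0=\tr A$. Jensen's inequality gives $\nu\le\nu_0^{1/\alpha}$, with equality only if $\delta_\Id$ is an eigenvector of $A$. If $|G|\ge2$, then $A\delta_\Id$ has a positive entry away from the identity, so the inequality is strict.

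(iii) We have $\tr A=1/|G|$ and $\tr A^2=E(G)/|G|^4$. H\"older's inequality gives $(\tr A)^{2-1/\alpha}\le\nu\,(\tr A^2)^{1-1/\alpha}$, which is the stated bound. Since $E(G)\le|G|^3$, the equality $\nu=1/|G|$ forces $E(G)=|G|^3$. This means that $GG^{-1}G=G$, that is, $G$ is a coset. Conversely, for a coset $A$ is a projection, and $\nu=\tr A=1/|G|$.
\end{proof}

\section{Proofs for Section~\ref{sec:finite} (Finite Samples for Permutations)}\label{app:finite}

Let $p\in\Acal$ be a non-zero projection. Its rank in the regular representation equals its trace there, namely $d!\,p(\Id)$. In particular $p(\Id)\ge1/d!$. Its matrix in that representation is positive semi-definite with constant diagonal, so $|p(\sigma)|\le p(\Id)$ for all $\sigma$.

\subsection{Proof of Lemma~\ref{lem:count} (multiplicities)}

\begin{proof}
Define $a_k$ by $\sum_ka_kt^k=(1-t^2)\prod_{i=1}^d(1-t^i)^{-1}=(1-t)^{-1}\prod_{i=3}^d(1-t^i)^{-1}$, with $a_k=0$ for $k<0$. This sequence is non-decreasing. Every polynomial is uniquely a sum of harmonic polynomials multiplied by powers of $|x|^2$. Hence (F8) gives
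\[
\dim pV_{d,k}=\sum_{i=0}^mc_ia_{k-i},\qquad c_i\ge0,\qquad\sum_ic_i=d!\,p(\Id),
\]
where $c_i$ is the rank of $p$ in degree $i$ of the graded regular representation. Thus $\dim pV_{d,k}\le d!\,p(\Id)a_k$. The same identity for $p=\Id$ in degree $k+m$ gives $N(d,k+m)\ge d!\,a_k$. Finally, \eqref{eq:N} gives $N(d,k+m)/N(d,k)\le(1+m/k)^{d-2}\le e^{d^3/2k}$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:filt} (filtration)}

\begin{proof}
A partition of $\{1,\dots,d\}$ into $d-j$ blocks defines a \emph{flat} of codimension $j$: the subspace of vectors that are constant on each block. Put
\[
\delta=96d^3/k,\qquad L=\lceil192e\,d^{9/2}\rceil\le523\,d^{9/2}.
\]
We view harmonics as homogeneous polynomials on $\R^d$. For $1\le j\le d-2$, let $Z_j$ consist of the $f\in V_{d,k}$ whose derivatives of orders $0,\dots,L-1$ vanish on every flat of codimension $j+1$. These spaces are $\Sym_d$-stable. They increase with $j$, because each flat of codimension $j+2$ lies in one of codimension $j+1$. We may assume that $p\ne0$.

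\paragraph{Step 1: dimensions.}
Since $k\ge k_0$, we have $N(d,k+m)\le1.01N(d,k)$. For $j=1$, \eqref{eq:dim} thus follows from Lemma~\ref{lem:count}.

Let $j\ge2$ and fix a flat of codimension $j$. Its partition has $c\ge d-2j$ singletons. Use linear coordinates $(v,w)\in\R^{d-j}\times\R^j$, where $v$ lists one coordinate from each block, and $w$ lists the differences between the other coordinates and the chosen one in their block. The flat is $\{w=0\}$. The vanishing condition on it says that the coefficient of $v^aw^b$ in $f$ is zero whenever the multi-index $b$ has total degree less than $L$.

There are at most $L^j$ such $b$. Each fixes the total degree of $a$, which is at most $k$. Permutations of the singletons act on these coefficient functionals by permuting $c$ entries of $a$. To count the orbits, sort those entries decreasingly and add $(c-1,\dots,1,0)$, as in the classical bijection for partitions with distinct parts. This is injective on orbits, makes the $c$ entries distinct, and raises the total degree by $\binom c2\le m$. For each $b$, there are therefore at most $\binom{k+m+d-j-1}{d-j-1}/c!$ orbits.

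Up to $\Sym_d$, a flat of codimension $j$ is determined by a partition of the integer $j$, so there are at most $2^j$ types. The space $V_{d,k}\ominus Z_{j-1}$ is generated, as an $\Sym_d$-module, by the Riesz representers of one functional from each orbit, for one flat of each type. Each generator spans a quotient of the regular representation, on which $p$ has rank at most $d!\,p(\Id)$. Since $d!/c!\le d^{2j}$,
\[
\dim p(V_{d,k}\ominus Z_{j-1})\le p(\Id)(2Ld^2)^j\binom{k+m+d-j-1}{d-j-1}.
\]
By~\eqref{eq:N}, the binomial coefficient is at most $(d/k)^{j-1}\binom{k+m+d-2}{d-2}\le(d/k)^{j-1}N(d,k+m)$. As $j\le2(j-1)$ and $4L^2d^5\le(3d)^{14}$, this proves~\eqref{eq:dim}.

\paragraph{Step 2: pointwise values.}
Let $f\in pZ_j\subset Z_j$ with $\|f\|=1$, and let $x\in\Sbb^{d-1}$. Sort the coordinates of $x$ and cut the list at every gap of size at least $\delta$. This gives a partition into $d-i$ blocks, with $0\le i\le d-1$.

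\emph{Case $i\le j$.} The group $Y$ of permutations that preserve each block has order at most $(i+1)!$, because $a!\,b!\le(a+b-1)!$ for positive integers $a,b$. If $|\sigma\cdot x-x|<\delta$, then $\sigma\in Y$. Consequently, all $\sigma$ with $|\sigma\cdot x+x|<\delta/2$ lie in a single coset of $Y$. Apart from at most $2(j+1)!$ permutations, we thus have $|\sigma\cdot x\pm x|\ge\delta/2$ for both signs, which implies $1-\langle\sigma\cdot x,x\rangle^2\ge\delta^2/8$. By~\eqref{eq:P}, each of these remaining permutations satisfies $|P_{d,k}(\langle\sigma\cdot x,x\rangle)|\le(4d)^{2-d}$. Since $d!\le2d^{d-2}$, these values sum to at most $1/2$. Bounding $f(x)^2$ by the reproducing kernel of $pV_{d,k}$, we get
\[
f(x)^2\le N(d,k)\sum_\sigma p(\sigma)P_{d,k}(\langle\sigma\cdot x,x\rangle)\le g_j\,p(\Id)N(d,k).
\]

\emph{Case $i>j$.} Let $x'$ be obtained by averaging the coordinates of $x$ over each block. Then $|x'|\le1$, $|x-x'|\le d^{3/2}\delta$, and $x'$ lies on a flat of codimension $j+1$. All derivatives of $f$ of order less than $L$ vanish at $x'$. Taylor's formula and $L$ applications of (F9) give
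\[
|f(x)|\le\frac{(kd^{3/2}\delta)^L}{L!}\|f\|_\infty\le\Big(\frac{96e\,d^{9/2}}L\Big)^L\sqrt{N(d,k)}\le2^{-L}\sqrt{N(d,k)}.
\]
Since $4^{-L}\le1/d!\le p(\Id)$, the bound~\eqref{eq:sup} holds in this case too.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:dof} (degrees of freedom)}

\begin{proof}
Write $\ell=\ell_\alpha$ and $\eta_j=1.01(k_0/\ell)^{j-1}$, and let $\Sigma$ be the covariance operator of $K_G$ under $\rho$. By~\eqref{eq:Q}, $\Hcal_{K_G}$ is the orthogonal sum of its part of degree less than $\ell$, which has dimension at most $2\ell^{d-1}$, and of the blocks
\[
W_{k,u,j}=p_u(Z_j\ominus Z_{j-1})\subset V_{d,k},\qquad k\ge\ell,\quad u\mu_k>0,\quad1\le j\le d-1.
\]
On such a block, the squared RKHS norm is $\|f\|^2/(u\mu_k)$. By~\eqref{eq:dim}, the block has dimension at most $\eta_jp_u(\Id)N(d,k)$. By~\eqref{eq:sup}, the squares of the elements of an $L^2(d\tau)$-orthonormal basis of the block sum to at most $g_jp_u(\Id)N(d,k)$ at every point. The compression of $\Sigma$ to the block therefore has trace at most $u\mu_kg_jp_u(\Id)N(d,k)$, whatever $\rho$ is.

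By concavity, $\Tr\varphi(\Sigma/\lambda)\le\sum_i\varphi(\langle f_i,\Sigma f_i\rangle/\lambda)$ for any orthonormal basis $(f_i)$ of the RKHS. We take a basis adapted to the blocks. By Jensen's inequality, a block of dimension $a$ and trace $t$ contributes at most $a\,\varphi(t/(a\lambda))$, which is non-decreasing in both $a$ and $t$. Hence
\begin{align*}
\Ncal_{K_G,\rho}(\lambda)-2\ell^{d-1}&\le\sum_{u>0}\sum_j\eta_jp_u(\Id)\sum_kN(d,k)\,\varphi\Big(\frac{ug_j\mu_k}{\eta_j\lambda}\Big)\\
&=\sum_{u>0}\sum_j\eta_jp_u(\Id)\,\Ncal_K\Big(\frac{\eta_j\lambda}{ug_j}\Big)\le\nu\,C_K\lambda^{-1/\alpha}\sum_j\eta_j^{1-1/\alpha}g_j^{1/\alpha},
\end{align*}
by (A1) and~\eqref{eq:nuperm}. We have $g_1=4.5$, and $g_j\le(5d)^{j-1}$ for $2\le j\le d-1$. The choice of $\ell$ ensures that $(k_0/\ell)^{1-1/\alpha}(5d)^{1/\alpha}\le1/4$. The last sum is thus at most $1.01\,(4.5+1/3)<5$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:finite} (generalization at every sample size)}

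\begin{proof}
We first check that the kernel with eigenvalues $\mu_k^{2r}$ satisfies (A1) with exponent $\beta$ and constant $\tilde C$. For $r=1/2$ there is nothing to prove. In general, at most $2\Ncal_K(t^{1/2r})\le2C_Kt^{-1/\beta}$ of its eigenvalues exceed $t$. Since $\varphi(u)\le\min\{1,u\}$, its degrees of freedom are at most $\lambda^{-1}\int_0^\lambda2C_Kt^{-1/\beta}dt=\frac{2\beta C_K}{\beta-1}\lambda^{-1/\beta}$. In particular $\sum_k\mu_k^{2r}N(d,k)<\infty$, so this kernel and $\tilde K$ are continuous.

The kernel $\tilde K$ has operator $Q^{2r}T_K^{2r}$, so it is the average of the above kernel by $Q^r\in\Acal$. The corresponding factor~\eqref{eq:nuperm} is $\sum_up_u(\Id)(u^{2r})^{1/\beta}=\nu$. Lemma~\ref{lem:dof} gives
\[
\Ncal_{\tilde K,\rho}(\lambda)\le2\ell_\beta^{d-1}+5\nu\tilde C\lambda^{-1/\beta}.
\]
By (A2), $f^*$ has norm at most $C_*$ in the RKHS of $\tilde K$. Let $\lambda_*=(\nu\tilde C\sigma_\rho^2/(C_*^2n))^{\beta/(\beta+1)}$, so that $\nu\tilde C\sigma_\rho^2\lambda_*^{-1/\beta}/n=C_*^2\lambda_*$. Since $\lambda=\max\{\lambda_*,R^2/n\}$, (F7) yields
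\[
\E[\Ecal(\hat f_\lambda)]\le4C_*^2\Big(\lambda_*+\frac{R^2}n\Big)+\frac{4\sigma_\rho^2\ell_\beta^{d-1}}n+10\,C_*^2\lambda_*,
\]
which is the stated bound.
\end{proof}

\end{document}
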